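# When Does Finite-Time Reachability Recover the Goal-Reaching Quasimetric?

Claude

*Autonomous unpublished manuscript*

## Abstract

ReQRL trains a quasimetric critic by constraining its gradient with the time-$\tau$ reachable set. We ask for which dynamics the exact solution of this problem ranks states as the true goal-reaching cost does. Correct ranking at a single horizon turns out to be a rigid property. On a bounded convex domain it holds exactly for the setpoint dynamics $\dot s=\lambda(a-s)$, whose cost is the Funk metric. In free space it forces the cost to be a possibly asymmetric norm, provided the critic is globally Lipschitz or the dynamics are reversible. This proviso cannot be dropped: in every dimension $n\ge8$ we construct state-dependent dynamics of bounded speed whose cost is recovered exactly. These results give a one-radius counterpart of Busemann's characterization of Minkowski and Funk geometries, without assuming that straight lines are geodesics.

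## 1 Introduction

Quasimetric RL (QRL) learns goal-reaching costs by making a quasimetric as large as local constraints allow (Wang et al., 2023). The constraint therefore decides which geometry is learned. ReQRL (Yamada et al., 2026) takes the Bellman equation at horizon $\tau$ and linearizes the critic while keeping the full reachable set. The resulting constraint responds to motions that arise only by composing controls.

Yamada et al. present this constraint as a first-order surrogate, and they bound its value error for critics with Lipschitz gradients. An upper bound does not say when the surrogate is right. For policy learning, it need not even be right numerically. The actor is trained on differences $d(s,g)-d(w,g)$, so the basic requirement is that these advantages have the correct sign.

**This paper.** Our question is: *for which control systems does the finite-horizon critic give every advantage its correct sign?* We reduce this to a fixed-point equation, which says that the convexified reachable set is a constant multiple of the velocity set. We study the equation at one fixed horizon, where no expansion in $\tau$ is available.

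The contributions are **(a)** a classification on bounded convex domains, with bounds and an existence theorem on all bounded domains, **(b)** a rigidity theorem in free space, and **(c)** a construction showing that this rigidity fails when controllability degenerates at infinity. All proofs are in Appendix B.

## 2 Background

**Control systems.** Let $\mathcal S\subseteq\mathbb R^n$ be open and connected, and let $\mathbb B$ be the closed unit ball. A *system* assigns to each $s\in\mathcal S$ a compact convex velocity set $K(s)$. We require that $K$ is Hausdorff continuous and that $0\in K(s)\subseteq M\mathbb B$ for some constant $M$. A *trajectory* is a Lipschitz curve in $\mathcal S$ with $\dot\gamma\in K(\gamma)$ almost everywhere. The cost $d_K(s,g)$ is the infimal duration of a trajectory from $s$ to $g$.

We call $K$ *controllable* if $d_K$ is finite and continuous. This includes driftless bracket-generating systems of bounded speed, such as a kinematic car. We call $K$ *regular* if $0\in\operatorname{int}K(s)$ for all $s$; regular systems are controllable. Throughout, $K$ is controllable and $d^*=d_K$.

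**The finite-horizon constraint.** Let $\mathcal R_\tau(s)$ be the set of displacements $\gamma(\tau)-s$ of trajectories starting at $s$. The constraint of Yamada et al. (2026) is $H_\tau(s,\nabla_sd(s,g))=0$, where
$$H_\tau(s,p)=\frac1\tau\sup_{\delta\in\mathcal R_\tau(s)}\langle-p,\delta\rangle-1.$$
Define
$$K_\tau(s)=\tfrac1\tau\,\overline{\operatorname{conv}}\,\mathcal R_\tau(s),\qquad d_\tau=d_{K_\tau}.$$
Then $d_\tau$ is the pointwise greatest locally Lipschitz quasimetric that satisfies the constraint for every $g$ and almost every $s$ (Lemma B.1). It thus maximizes the QRL objective under the constraint, whatever the sampling distribution. We call it the *ideal critic*.

**Minkowski and Funk geometries.** If $K$ is constant and regular on $\mathbb R^n$, then $d^*(s,g)$ is a possibly asymmetric norm of $g-s$. This is *Minkowski geometry*.

If $\mathcal S$ is bounded and convex, the dynamics $\dot s=\lambda(a-s)$ with setpoint $a\in\overline{\mathcal S}$ have cost
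$$d^*(s,g)=\frac1\lambda\log\frac{|s-b|}{|g-b|},$$
where $b$ is the point at which the ray from $s$ through $g$ leaves $\mathcal S$. This is *Funk geometry* (Papadopoulos & Troyanov, 2014).

## 3 From Correct Rankings to a Fixed-Point Equation

**Example.** On $\mathbb R$, let $K(x)=[-b(x),b(x)]$, where $b(x)$ is $x$ clipped to $[e^{-4},e^4]$. Take $\tau=1$. For $x\in[e^{-3},e^3]$,
$$K_1(x)=\big[-(1-e^{-1})x,\ (e-1)x\big].$$
With $g=1$, $s=e^{-3}$ and $w=e^2$, the true costs are $d^*(s,g)=3$ and $d^*(w,g)=2$. The ideal critic gives
$$d_1(s,g)=\frac3{e-1}\approx1.75,\qquad d_1(w,g)=\frac2{1-e^{-1}}\approx3.16.$$
It prefers the wrong state, because it credits each state with speeds that become available only later.

**Which systems avoid this?** Call $K$ *faithful at $\tau$* if, for all $s,w,g$,
$$\operatorname{sign}\big(d_\tau(s,g)-d_\tau(w,g)\big)=\operatorname{sign}\big(d^*(s,g)-d^*(w,g)\big).$$
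Lemma B.2 shows that this holds exactly when there is a constant $c\in(0,\tau]$ such that
$$\overline{\operatorname{conv}}\,\mathcal R_\tau(s)=c\,K(s)\qquad\text{for all }s\in\mathcal S.\tag{1}$$
In that case $d_\tau=(\tau/c)\,d^*$ and $K$ is regular. In particular, a system whose velocity set is lower-dimensional at even one state is faithful at no horizon.

## 4 Bounded Domains: Walls Determine the Dynamics

Let $\operatorname{Vis}(s)=\{y:[s,y]\subset\mathcal S\}$ be the set of states visible from $s$.

**Theorem 1 (Funk rigidity).** *Let $\mathcal S$ be bounded and $\tau>0$.*

*(a) If $K$ is faithful at $\tau$, then for some $\lambda>0$ and all $s$,*
$$d_\tau=\frac{\lambda\tau}{1-e^{-\lambda\tau}}\,d^*,\qquad \overline{\operatorname{conv}}\operatorname{Vis}(s)\subseteq s+\frac{K(s)}\lambda\subseteq\overline{\operatorname{conv}}\,\mathcal S.$$

*(b) Every $\lambda>0$ arises in this way from some faithful system on $\mathcal S$.*

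*(c) If $\mathcal S$ is convex, then $K$ is faithful at $\tau$ if and only if $K(s)=\lambda(\overline{\mathcal S}-s)$ for some $\lambda>0$.*

The factor in (a) exceeds $1$, so on a bounded domain the ideal critic never equals the true cost. By (b), every bounded maze nevertheless carries dynamics for which the error is only a change of units.

## 5 Free Space: Rigidity and Its Failure

On $\mathbb R^n$ there is no boundary, so the results below also apply to the decoupled objective of Yamada et al. (2026).

**Theorem 2 (Minkowski rigidity).** *Let $\mathcal S$ be convex and unbounded, and let $K$ be faithful at some $\tau>0$. Then $\mathcal S=\mathbb R^n$ and $d_\tau=d^*$. Moreover, $K$ is constant if either*

*(i) $d_\tau$ is globally Lipschitz, or*

*(ii) $K(s)=-K(s)$ for all $s$.*

Conversely, every constant regular system on $\mathbb R^n$ satisfies (1) with $c=\tau$. Condition (i) is automatic for spatially periodic systems. Under either condition, faithfulness at one horizon implies faithfulness at all horizons.

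**Why does one horizon suffice?** Equation (1) consists of two inclusions. One says that an extreme velocity can be sustained on average for time $\tau$, and we show that nearly extreme velocities can then be sustained arbitrarily long. The other says that a velocity sustained ahead on a line is already available behind. Together they carry each exposed velocity back to every state.

This argument joins a state to a distant trajectory with a small error in direction. Condition (i) makes that error harmless. If the velocity sets become thin at infinity, the conclusion can fail.

**Theorem 3 (Nonconstant exact systems).** *For every $n\ge8$ and $\tau>0$, there is a nonconstant, locally Lipschitz system $K$ on $\mathbb R^n$ with $d_\tau=d^*$. It satisfies $K(s)\supseteq\frac{r}{1+|s|}\mathbb B$ for some $r>0$.*

**How is it built?** We start from a system that is fast along nine rays and iterate $K\mapsto K_\tau$. The iterates increase to a fixed point. To show that the limit is nonconstant, we construct a function of state and velocity whose sublevel sets are preserved by the iteration.

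## 6 Related Work

**Quasimetric critics.** QRL constrains observed transitions (Wang et al., 2023), and its Eikonal variant constrains the gradient norm (Giammarino & Qureshi, 2026). The finite-horizon Hamiltonian is due to Yamada et al. (2026), whose analysis gives a conditional upper bound on its error. We know of no earlier description of the systems for which it is exact or preserves rankings.

**Homothetic balls.** The closest earlier result is due to Busemann (1974). A Desarguesian space in which all forward spheres about any point are homothetic is a Minkowski or Funk space. Papadopoulos & Troyanov (2014) state this as their Theorem 5.7, and their Proposition 5.1 shows that Funk geometry satisfies (1). Tamássy & Kertész (2015) characterize Minkowski spaces among reversible projectively flat spaces by the symmetry of their spheres.

Both characterizations assume straight geodesics and use all radii. We use one radius, see only convex hulls of balls, and assume nothing about geodesics. Our homothety ratio is, however, common to all centers, so our theorems do not formally contain Busemann's. Theorem 3 shows that the one-radius problem has solutions outside his list.

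**Ordinal data and mean values.** Le Gouic (2015) shows that comparisons between all pairs of distances determine a complete geodesic metric up to scale. Lemma B.2 is a variant for asymmetric costs compared at a common goal. The averaging inequalities in the proof of Theorem 2 are in the spirit of Choquet & Deny (1960). Our existence proofs use standard monotone iteration from a subsolution. The integral in Lemma B.5 is the signed area of a hedgehog in the sense of Langevin et al. (1988).

## 7 Conclusion

The ideal finite-horizon critic is itself a minimum-time cost, for the modified system $K_\tau$. On convex domains it ranks states correctly only in Funk geometry, in Minkowski geometry, or for irreversible systems on $\mathbb R^n$ whose controllability degenerates at infinity. The third class is nonempty for $n\ge8$.

# Appendix

## A Limitations and Future Work

We study the full-state critic in continuous time, with the true reachable set and with the constraint imposed up to the goal. We do not model ReQRL's zonotopic estimator or its boundary penalty, and we do not quantify how ranking errors affect a trained policy. On nonconvex bounded domains we do not claim uniqueness. We do not know whether Theorem 3 holds for $2\le n\le7$.

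## B Theoretical Analysis

For a regular system, write $F(s,v)=\inf\{t>0:v\in tK(s)\}$ for its gauge and $h(s,p)=\max_{v\in K(s)}p\cdot v$ for its support function. We use three standard facts.

- **(F1)** If $K$ is regular, then $d_K(x,y)=(1+o(1))F(s,y-x)$ as $x,y\to s$. Indeed, $(1-\epsilon)K(s)\subseteq K(x)\subseteq(1+\epsilon)K(s)$ near $s$, and speeds are bounded. In particular, $d_K$ is locally Lipschitz.
- **(F2)** The mean velocity of a trajectory through $s$ of duration $t\to0$ lies within $o(1)$ of $K(s)$. This follows from continuity and convexity.
- **(F3)** On $\mathbb R^n$, uniform limits of trajectories are trajectories (Aubin & Cellina, 1984). Hence reachable sets are compact and time-optimal trajectories exist.

### B.1 The ideal critic and faithfulness

We first identify the critic. The maximality argument is classical (Bardi & Capuzzo-Dolcetta, 1997).

**Lemma B.1 (Ideal critic).** *$K_\tau$ is a regular system, and*
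$$\operatorname{dist}_H\big(s+\tau K_\tau(s),\,s'+\tau K_\tau(s')\big)\le M\max\{d^*(s,s'),d^*(s',s)\}.\tag{2}$$
*The cost $d_\tau$ is the greatest locally Lipschitz quasimetric $d$ with $H_\tau(s,\nabla_sd(s,g))=0$ for every $g$ and almost every $s$.*

*Proof.* Travel from $s$ to $s'$ in time $t$, then follow a trajectory of duration $\tau$. Stopping this concatenation at time $\tau$ moves its endpoint by at most $Mt$. This proves (2), and hence continuity. Since waiting is allowed, $s+\mathcal R_\tau(s)$ contains the neighborhood $\{d^*(s,\cdot)<\tau\}$ of $s$. So $K_\tau$ is regular.

Let $F$ and $h$ refer to $K_\tau$, so that $H_\tau(s,p)=h(s,-p)-1$. Suppose $d_\tau(\cdot,g)$ is differentiable at $s\ne g$. The triangle inequality and (F1) give $H_\tau\le0$ there. Near-optimal trajectories supply points $x\to s$, $x\neq s$, with $d_\tau(s,g)-d_\tau(x,g)=(1+o(1))d_\tau(s,x)$. This gives $H_\tau=0$.

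Conversely, let $u$ be locally Lipschitz with $H_\tau(x,\nabla u)\le0$ almost everywhere. Mollifying on small balls gives $u(x)-u(y)\le(1+o(1))F(s,y-x)$ as $x,y\to s$. So $u$ decreases at rate at most $1$ along $K_\tau$-trajectories, and $u(s)-u(g)\le d_\tau(s,g)$. ∎

**Lemma B.2 (Rankings and the fixed-point equation).** *$K$ is faithful at $\tau$ if and only if (1) holds for some $c\in(0,\tau]$. In that case $K$ is regular and $d_\tau=(\tau/c)d^*$.*

*Proof.* If (1) holds, then $K_\tau=(c/\tau)K$, and all the claims follow.

Now assume faithfulness. Let $F$ be the gauge of $K_\tau$, and put $\kappa(s)=\max_{v\in K(s)}F(s,v)$. Then $\kappa$ is continuous and $K\subseteq\kappa K_\tau$.

*Step 1: $K(g)=\kappa(g)K_\tau(g)$ for every $g$.* We may assume $\kappa(g)>0$. Take $v\in K(g)$ with $F(g,v)=\kappa(g)$, and any $v'$ with $F(g,v')<\kappa(g)$. The nearest point of $K(x)$ to $v$ depends continuously on $x$. By Peano's theorem, there is a trajectory with $\gamma(0)=g$ and $\gamma(-t)=g-tv+o(t)$.

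By (F1), $d_\tau(g-tv',g)<d_\tau(\gamma(-t),g)$ for small $t$. Faithfulness gives $d^*(g-tv',g)<d^*(\gamma(-t),g)\le t$. Thus $v'$ is the mean velocity of a trajectory of duration $t$ ending at $g$. By (F2), $v'\in K(g)$.

*Step 2: $\kappa$ is constant.* Let $s\ne w$. Moving $g$ along a path from $s$ to $w$, we find $g$ with $d_\tau(s,g)=d_\tau(w,g)=:t>0$. Then also $d^*(s,g)=d^*(w,g)$.

For $0<\epsilon<t$, the set $\Sigma=\{d_\tau(\cdot,g)=t-\epsilon\}$ is also a level set of $d^*(\cdot,g)$. Every path from $s$ or $w$ to $g$ meets it. Hence
$$d_\tau(s,\Sigma)=d_\tau(w,\Sigma)=\epsilon,\qquad d^*(s,\Sigma)=d^*(w,\Sigma)=:\epsilon'>0.$$
As $\epsilon\to0$, the set $\Sigma$ contains points tending to $s$, so $\epsilon'\to0$. Near-optimal trajectories of both systems from $s$ to $\Sigma$ therefore stay near $s$, where $K=(\kappa(s)+o(1))K_\tau$. Rescaling time gives $\epsilon/\epsilon'\to\kappa(s)$. The same ratio tends to $\kappa(w)$.

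The constant $\kappa$ is positive because $d^*$ is finite. Mean velocities do not exceed the supremal speed of $K$, so $\kappa\ge1$. Take $c=\tau/\kappa$. ∎

### B.2 Bounded domains

The function $m(\lambda)=(1-e^{-\lambda\tau})/\lambda$ decreases strictly from $\tau$ to $0$ on $(0,\infty)$.

**Lemma B.3 (Walls and visibility).** *Assume (1) on any domain $\mathcal S$. If $\mathcal S$ lies in a half-space, then $c<\tau$. If $c=m(\lambda)$, then the inclusions of Theorem 1(a) hold.*

*Proof.* Suppose $\rho(x)=b-p\cdot x$ is positive on $\mathcal S$, with $p\ne0$. By (1), $c\,h(x,p)\le\rho(x)$. So $\mu=\sup_xh(x,p)/\rho(x)$ is finite, and it is positive by regularity.

Along trajectories $\dot\rho\ge-\mu\rho$. Applying (1) again gives $c\,h(x,p)\le(1-e^{-\mu\tau})\rho(x)$, and hence $c\le m(\mu)<\tau$. If $c=m(\lambda)$, then $\mu\le\lambda$, so $x+K(x)/\lambda\subseteq\{\rho\ge0\}$. Intersecting over half-spaces gives the upper inclusion.

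Now let $y\in\operatorname{Vis}(s)\setminus\{s\}$. Let $\nu$ be the largest number such that $\nu(y-x)\in K(x)$ for all $x\in[s,y]$. It is finite, and it is positive by regularity and compactness. For each such $x$, the curve $y+e^{-\nu t}(x-y)$ is a trajectory, so $(1-e^{-\nu\tau})(y-x)\in cK(x)$. Maximality of $\nu$ gives $m(\nu)\le c=m(\lambda)$. Hence $\nu\ge\lambda$ and $y\in s+K(s)/\lambda$. ∎

The next lemma produces solutions of (1). We use it for both Theorem 1 and Theorem 3.

**Lemma B.4 (Monotone iteration).** *Let $K^0$ be regular, and set $K^{j+1}=(\tau/c)(K^j)_\tau$. Suppose $K^0\subseteq K^1$ and the $K^j$ are uniformly bounded. Then they increase to a locally Lipschitz regular system $K$ satisfying (1).*

*Proof.* The iteration preserves inclusions, so the sequence increases and $d_{K^j}\le d_{K^0}$. By (2) and (F1), the systems $K^j$ with $j\ge1$ are locally Lipschitz, uniformly in $j$. They therefore converge locally uniformly to a locally Lipschitz regular system $K$.

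From $K^j\subseteq K$ we get $cK\subseteq\tau K_\tau$. Conversely, let $\gamma$ be a $K$-trajectory on $[0,\tau]$, and let $0<\theta<1$. For large $j$, we have $\theta K\subseteq K^j$ on the compact image of $\gamma$. Then $t\mapsto\gamma(\theta t)$ is a $K^j$-trajectory, so $\gamma(\theta\tau)-\gamma(0)\in cK(\gamma(0))$. Let $\theta\to1$. ∎

**Proof of Theorem 1.** Part (a) follows from Lemmas B.2 and B.3.

For (b), take $c=m(\lambda)$ and $K^0(s)=\lambda\operatorname{dist}(s,\partial\mathcal S)\mathbb B$. If $|y-s|\le\operatorname{dist}(s,\partial\mathcal S)$, the curve $x(t)=y+e^{-\lambda t}(s-y)$ stays in $\mathcal S$ and satisfies $|y-x(t)|\le\operatorname{dist}(x(t),\partial\mathcal S)$. It is thus a $K^0$-trajectory, and its displacement at time $\tau$ is $c\lambda(y-s)$. So $K^0\subseteq K^1$. The iterates are bounded by $\operatorname{diam}(\mathcal S)/c$, and Lemma B.4 applies.

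For (c), convexity gives $\operatorname{Vis}(s)=\mathcal S$, so the inclusions in (a) determine $K$. By (b), each of these systems is faithful. ∎

### B.3 Rigidity in free space

**Proof of Theorem 2.** By Lemma B.2, equation (1) holds. The set $\operatorname{Vis}(s)=\mathcal S$ is unbounded while $K(s)$ is compact, so Lemma B.3 rules out $c<\tau$. Hence $c=\tau$ and $d_\tau=d^*$. By the same lemma $\mathcal S$ lies in no half-space, so $\mathcal S=\mathbb R^n$. Every trajectory now satisfies
$$F\big(\gamma(t),\gamma(t+\tau)-\gamma(t)\big)\le\tau.\tag{3}$$

**Case (i).** By (F1), there is $r>0$ with $r\mathbb B\subseteq K(s)$ for all $s$. So each $F(s,\cdot)$ is $1/r$-Lipschitz.

Let $Q=\overline{\operatorname{conv}}\bigcup_sK(s)$. By Straszewicz's theorem, this compact convex set is the closed convex hull of its exposed points. It therefore suffices to show that each exposed point $v$ lies in each $K(s_0)$. Choose $p$ exposing $v$, normalized by $p\cdot v=1$. Then
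$$\omega(\epsilon):=\sup\{|w-v|:w\in Q,\ p\cdot w\ge1-\epsilon\}\to0\qquad(\epsilon\to0).$$

*Step 1: long fast trajectories.* Let $a=1-\epsilon\in(0,1)$, and choose $s_1$ with $h(s_1,p)\ge a$. We claim that
$$G(y)=p\cdot y-a\,d^*(s_1,y)$$
does not tend to $-\infty$ as $|y|\to\infty$.

Otherwise, choose among the maximizers of $G$ a point $y$ with the largest $p\cdot y$. If $y\ne s_1$, take an optimal trajectory $\gamma:[0,T]\to\mathbb R^n$ from $s_1$ to $y$. Maximality gives $p\cdot(y-\gamma(T-t))\ge at$, so $h(y,p)\ge a$ by (F2). This inequality also holds if $y=s_1$. By (1) and (F3), some $z\in y+\mathcal R_\tau(y)$ has $p\cdot(z-y)\ge a\tau$. Then $G(z)\ge G(y)$ and $p\cdot z>p\cdot y$, a contradiction.

So $G$ is bounded below along some sequence $|y_j|\to\infty$. The times $T_j=d^*(s_0,y_j)$ tend to infinity, and the triangle inequality gives $p\cdot(y_j-s_0)\ge aT_j-O(1)$. Hence some trajectory $\gamma$ from $s_0$, of duration $T\ge2\tau$, satisfies
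$$\int_0^T(1-p\cdot\dot\gamma)\,dt\le2\epsilon T.$$

*Step 2: a nearly radial window.* The integrand is nonnegative, and $[T/2,T]$ contains at least $T/(4\tau)$ nonoverlapping intervals of length $\tau$. On one of them, $[t_0,t_0+\tau]$, the integral is at most $8\epsilon\tau$. Markov's inequality gives
$$\int_{t_0}^{t_0+\tau}|\dot\gamma-v|\,dt\le\tau\,\omega(\sqrt\epsilon)+16M\tau\sqrt\epsilon.$$
Put $y=\gamma(t_0)$ and $w=(y-s_0)/t_0\in Q$. Then $p\cdot w\ge1-4\epsilon$, so $|w-v|\le\omega(4\epsilon)$. Consequently,
$$|\gamma(t_0+t)-y-tw|\le r\tau\eta\qquad(0\le t\le\tau),\tag{4}$$
where $\eta=\eta(\epsilon)>0$ tends to $0$ with $\epsilon$.

*Step 3: carrying the velocity back.* Take $\epsilon$ small, so that $w\ne0$. Let $x(t)$, $t\le0$, be the full-speed straight motion in direction $w$ that arrives at $y$ at time $0$. Thus $\dot x=\sigma w$, where $\sigma(t)=1/F(x(t),w)$. This motion passes through $s_0$.

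Continue it by $\gamma(t_0+\cdot)$, and set $\sigma=1$ on $(0,\tau]$. By (3), (4) and the Lipschitz bound on $F$,
$$\frac1\tau\int_t^{t+\tau}\sigma\le\big(1+\eta\mathbf 1_{t>-\tau}\big)\sigma(t)\qquad(t\le0).$$
So $f=(1-\sigma)_+$ vanishes on $(0,\tau]$, is continuous on $(-\infty,0]$, and satisfies
$$f(t)\le\eta\mathbf 1_{t>-\tau}+\frac1\tau\int_t^{t+\tau}f\qquad(t\le0).$$
Grönwall's inequality gives $f\le e\eta<3\eta$ on $[-\tau,0]$. If $f$ reached $3\eta$, the displayed inequality would fail at the largest such time. Hence $f<3\eta$ everywhere, and $1/F(s_0,w)>1-3\eta$. Letting $\epsilon\to0$ gives $F(s_0,v)\le1$, that is, $v\in K(s_0)$.

**Case (ii).** Let $\sigma(t)$, $t\in\mathbb R$, be the speed of the full-speed motion along a line. It is bounded and continuous. Applying (3) to this motion and to its reverse gives
$$\sigma(t)\ge\frac1{2\tau}\int_{t-\tau}^{t+\tau}\sigma.$$
Along a random walk with steps uniform on $[-\tau,\tau]$, the values of $\sigma$ form a bounded supermartingale, so they converge. The walk visits every open interval infinitely often (Chung & Fuchs, 1951). Hence $\sigma$ is constant, and the segment from $x$ to $y$ takes time exactly $F(x,y-x)$.

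Suppose $x\ne y$ and $T=d^*(x,y)\le\tau$. Travel optimally to $y$, then continue at full speed in direction $y-x$ for time $\tau-T$. By (3), $F(x,y-x)+\tau-T\le\tau$. So the segment from $x$ to $y$ is optimal.

For arbitrary $x\ne y$, use (F3) to choose an optimal trajectory of least Euclidean length. Any subarc of duration at most $\tau$ can be replaced by its chord without losing optimality, so each such subarc is straight. Hence the whole trajectory is a segment, and $d^*(x,y)=F(x,y-x)$.

The triangle inequality now gives $F(s_0,x+tv-s_0)\le d^*(s_0,x)+tF(x,v)$. Dividing by $t\to\infty$ yields $F(s_0,v)\le F(x,v)$ for all $s_0,x,v$. So $K$ is constant. ∎

### B.4 A nonconstant exact system

We identify $\mathbb R^8$ with the hyperplane $A=\{x\in\mathbb R^9:\sum_jx_j=3\}$. Its point nearest the origin is $o=\mathbf 1/3$, and $|o|=1$. Write $\hat x=x/|x|$. For $x\in A$ and $v\perp\mathbf 1$,
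$$|v|\le|x\wedge v|\le|x||v|.\tag{5}$$
The unit vectors $u_j=(9e_j-\mathbf 1)/\sqrt{72}$, $1\le j\le9$, are the vertices of a simplex centered at $0$ in $\mathbf 1^\perp$. Define
$$\psi(x)=|x|-\frac{\sqrt{72}}7\cdot\frac{\sum_jx_j^3}{|x|^2},\qquad\psi(0)=0.$$
This function is positively homogeneous of degree one and smooth off the origin. It is therefore Lipschitz, say with constant $L$.

**Lemma B.5 (Positive signed area).** *We have $\psi(u_j)=0$ for all $j$. On every great circle of $S^8$, parametrized by arc length, the mean of $\psi^2-\psi'^2$ is at least $1/49$.*

*Proof.* The cubes of the coordinates of $u_j$ sum to $504/72^{3/2}=7/\sqrt{72}$. This gives the first claim.

For orthonormal $a,b$, put $z_j=a_j+\mathrm ib_j$. Then
$$\sum_jz_j^2=0,\qquad\sum_j|z_j|^2=2,\qquad|z_j-z_k|\le|e_j-e_k|\le\sqrt2.$$
By Jung's theorem, a planar set of diameter $D$ lies in a disc of radius $D/\sqrt3$. Let $z$ be the center of such a disc for the points $z_j$. Then
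$$\Big|\sum_jz_j^3\Big|=\Big|\sum_jz_j^2(z_j-z)\Big|\le2\sqrt{2/3}.$$
On the circle $a\cos\theta+b\sin\theta$, the function $\psi$ is the sum of the constant $1$, a first harmonic, and a third harmonic of amplitude
$$\alpha=\frac{\sqrt{72}}7\cdot\frac14\Big|\sum_jz_j^3\Big|\le\frac{\sqrt{12}}7.$$
By Parseval's identity, the mean of $\psi^2-\psi'^2$ is $1-4\alpha^2\ge1/49$. ∎

We next use $\psi$ to build a quantity that increases along straight lines.

**Lemma B.6 (Monotonicity along lines).** *There is a function $\Lambda:S^8\times\bigwedge^2\mathbb R^9\to[0,\infty)$, convex and positively homogeneous of degree one in its second argument and smooth where that argument is nonzero, such that*
$$P(x,v)=\Lambda(\hat x,x\wedge v)+\nabla(\psi^2)(x)\cdot v$$
*satisfies, for all $x\in A$ and $v\perp\mathbf 1$,*
$$\frac d{dt}P(x+tv,v)\ge\frac2{49}\cdot\frac{|x\wedge v|^2}{|x+tv|^2}.$$

*Proof.* On the compact manifold of orthonormal pairs $(a,b)$, let $\phi_\theta$ rotate the pair by $\theta$ within its plane. Primes denote derivatives along this periodic flow, and $\psi$ is evaluated at $a$. Let $G=\psi^2-\psi'^2$, with orbit mean $\bar G\ge1/49$, and set
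$$J=\frac1{2\pi}\int_0^{2\pi}\theta\,(G\circ\phi_\theta)\,d\theta.$$
Integration by parts gives $J'=G-\bar G$.

The map $(a,b)\mapsto(a,a\wedge b)$ embeds this manifold in the product of $S^8$ with the unit sphere of $\bigwedge^2\mathbb R^9$. Extend $-2\psi\psi'-2J$ smoothly to that product, and then homogeneously in the second variable $\xi$. For $|\xi|=1$, its Hessian in $\xi$ is bounded and annihilates $\xi$. Adding $C_0|\xi|$ with $C_0$ large therefore gives a nonnegative convex function $\Lambda$.

For $v\ne0$, write the line in polar form as $x+tv=\rho(\theta)a(\theta)$, with $\dot\theta>0$. Along it, $\xi=x\wedge v$ is constant, $|\xi|=\rho^2\dot\theta$, and $k=\rho'/\rho$ satisfies $k'=1+k^2$. Since $\frac d{dt}(\rho^2\psi^2)=|\xi|(2k\psi^2+2\psi\psi')$, we obtain
$$P=|\xi|\,(2k\psi^2-2J+C_0),\qquad P'=2|\xi|\big((k\psi+\psi')^2+\bar G\big).$$
Multiplying by $\dot\theta=|\xi|/\rho^2$ proves the claim. ∎

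To pass from lines to arbitrary curves, we add two strictly convex terms. Let $\chi(t)=t-\log(1+t)$, and set
$$\Psi(x,v)=P(x,v)+\chi(|x\wedge v|)+|v|^2.$$
This function is continuous, and convex in $v$.

**Lemma B.7 (Finite-horizon inequality).** *For all sufficiently small $\tau$, every $1$-Lipschitz curve $\gamma:[0,\tau]\to A$ with initial point $x$ and mean velocity $\bar v$ satisfies*
$$\Psi(x,\bar v)\le\frac1\tau\int_0^\tau\Psi(\gamma,\dot\gamma)\,dt.$$

*Proof.* Assume $\tau\le1/2$. Write $\mathbb E$ for the average over $[0,\tau]$, and $C$ for constants depending only on $\Lambda$. Set
$$\ell(t)=x+t\bar v,\qquad\beta=\gamma-\ell,\qquad\bar\xi=x\wedge\bar v,$$
$$\zeta=\gamma\wedge\dot\gamma-\bar\xi=\gamma\wedge\dot\beta+\beta\wedge\bar v.$$
We measure errors by
$$q=\frac{|\bar\xi|}{|x|}\le1,\qquad\delta^2=\mathbb E|\dot\beta|^2,\qquad y=\frac{\mathbb E|\zeta|}{1+|\bar\xi|},\qquad\mathcal E=\tau(q\delta+qy+\delta^2).$$
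Note that $\beta(0)=\beta(\tau)=0$, that $|\beta|\le\tau\delta$, and that $\mathbb E|\zeta|\le2|x|\delta$.

*Step 1: the mean of $\zeta$.* Integration by parts gives
$$\mathbb E\zeta=\mathbb E\big[2\beta\wedge\bar v+\beta\wedge\dot\beta\big].$$
The mean of the second term has norm at most $\tau\delta^2$. For the first term, integrate the identity $x\wedge\dot\beta=\zeta-(\gamma-x)\wedge\dot\beta-\beta\wedge\bar v$ to get
$$|x\wedge\beta|\le\tau\,(\mathbb E|\zeta|+2\tau\delta).$$
The sine of the angle between two lines obeys the triangle inequality, so
$$|x|\,|\beta\wedge\bar v|\le|\beta|\,|\bar\xi|+|\bar v|\,|x\wedge\beta|.$$
By (5), $|\bar v|\le\min\{1,|\bar\xi|\}$. Hence $|\beta\wedge\bar v|\le2\tau q(\delta+y)$, and
$$|\mathbb E\zeta|\le4\mathcal E.\tag{6}$$

*Step 2: the term $P$.* The angular speed of $\ell$ is $|\bar\xi|/|\ell|^2$. Therefore
$$|\hat\ell-\hat x|\le\frac{C\tau q}{|x|},\qquad|\hat\gamma-\hat\ell|\le\frac{C\tau\delta}{|x|}.$$
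If $\bar\xi\ne0$, convexity, smoothness and homogeneity of $\Lambda$ give
$$\begin{aligned}\Lambda(\hat\gamma,\bar\xi+\zeta)&\ge\Lambda(\hat\gamma,\bar\xi)+\partial_\xi\Lambda(\hat\gamma,\bar\xi)\cdot\zeta\\&\ge\Lambda(\hat\ell,\bar\xi)-C\tau q\delta+\partial_\xi\Lambda(\hat x,\bar\xi)\cdot\zeta-C\tau(q+\delta)\frac{|\zeta|}{|x|}.\end{aligned}$$
Averaging and using (6),
$$\mathbb E\Lambda(\hat\gamma,\bar\xi+\zeta)\ge\mathbb E\Lambda(\hat\ell,\bar\xi)-C\mathcal E.$$
If $\bar\xi=0$, this holds because $\Lambda\ge0$.

The gradient term in $P$ has the same integral along $\gamma$ and $\ell$, since these curves share endpoints. By Lemma B.6 and $|\ell|\le\frac32|x|$,
$$\mathbb EP(\gamma,\dot\gamma)\ge\mathbb EP(\ell,\bar v)-C\mathcal E\ge P(x,\bar v)+\frac{\tau q^2}{200}-C\mathcal E.$$

*Step 3: the convex terms.* The function $\xi\mapsto\chi(|\xi|)$ has gradient of norm at most $1$ and Hessian at least $(1+|\xi|)^{-2}I$. Its first-order Taylor remainder at $\bar\xi$ is therefore at least
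$$|\zeta|^2\int_0^1\frac{1-t}{(1+|\bar\xi|+t|\zeta|)^2}\,dt=\chi\Big(\frac{|\zeta|}{1+|\bar\xi|}\Big).$$
Jensen's inequality and (6) give $\mathbb E\chi(|\bar\xi+\zeta|)\ge\chi(|\bar\xi|)+\chi(y)-4\mathcal E$. Also $\mathbb E|\dot\gamma|^2=|\bar v|^2+\delta^2$.

*Step 4: summing.* Altogether,
$$\mathbb E\Psi(\gamma,\dot\gamma)-\Psi(x,\bar v)\ge\frac{\tau q^2}{200}+\delta^2+\chi(y)-C\tau(q\delta+qy+\delta^2).$$
For $0\le b\le1/2$, minimizing over $y$ gives $\chi(y)-by\ge b+\log(1-b)\ge-b^2$. Likewise $\delta^2/2-b\delta\ge-b^2/2$.

If $C\tau\le1/2$, apply both with $b=C\tau q$. The right side is then at least $\tau q^2\big(\frac1{200}-\frac32C^2\tau\big)$, which is nonnegative for small $\tau$. ∎

**Proof of Theorem 3.** Fix $\tau$ as in Lemma B.7. For $x\in A$, define
$$\rho_j(x)=\operatorname{dist}(x,\mathbb R_{\ge0}u_j)\in[1,|x|],\qquad K^0(x)=\operatorname{conv}\Big\{\frac{u_j}{\rho_j(x)}:1\le j\le9\Big\}.$$
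This system is regular, lies in $\mathbb B$, and contains $|x|^{-1}\operatorname{conv}\{u_1,\dots,u_9\}$.

We have $\rho_j(x+tu_j)\le\rho_j(x)$ for $t\ge0$. So motion from $x$ at the constant velocity $u_j/\rho_j(x)$ is a trajectory, and $K^0\subseteq(K^0)_\tau$. With $c=\tau$, all iterates in Lemma B.4 lie in $\mathbb B$. They increase to a locally Lipschitz system $K\supseteq K^0$ with $K_\tau=K$, and hence $d_\tau=d^*$.

It remains to show that $K$ is nonconstant. Since $\psi$ vanishes on $\mathbb R_{\ge0}u_j$, we have $|\psi(x)|\le L\rho_j(x)$. Therefore
$$|x\wedge u_j|\le\rho_j(x),\qquad|\nabla(\psi^2)(x)|\le2L^2\rho_j(x).$$
So there is a constant $B$ with $\Psi(x,u_j/\rho_j(x))\le B$ for all $x$ and $j$. By convexity, $\Psi\le B$ on the graph of $K^0$. By Lemma B.7, convexity and continuity, this bound passes to every iterate and to $K$.

At $o$ we have $\rho_1(o)=1$, so $u_1\in K(o)$. At $x=o+Ru_2$ we have $\rho_2(x)=1$, so
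$$\Psi(x,u_1)\ge\chi(|x\wedge u_1|)-2L^2\to\infty\qquad(R\to\infty).$$
Thus $u_1\notin K(x)$ for large $R$, and $K$ is nonconstant.

Finally, multiplying all velocities by $\theta>0$ gives a fixed point at horizon $\tau/\theta$, so every horizon occurs. For $n>8$, take the product with the constant system $[-1,1]^{n-8}$. Reachable sets and convex hulls both respect products. ∎
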